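\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\CC}{\mathbb{C}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\den}{den}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{An $\Omega(N\log N)$ Lower Bound for Inverting the Approximate
Discrete Radon Transform by Additions and Subtractions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that exact recovery of a square image with $N=4^n$ pixels from its
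approximate discrete Radon transform takes $\Omega(N\log N)$ operations, if the
operations are additions, subtractions and multiplications by constants from a
fixed finite set of rationals. This holds even when all four quadrants are
given. In this model the single-quadrant formula of [Rim, \emph{Appl.\ Math.\
Lett.}, 102, 106159] is therefore optimal up to a constant factor.
\end{abstract}

\section{Introduction}

The approximate discrete Radon transform (ADRT) sums a square image along
recursively defined digital lines \cite{brady,GD96}. The lines fall into four
quadrants according to their direction, and for an image with $N$ pixels all
the sums are found with $\cO(N\log N)$ additions. Rim \cite{rim} showed that
one quadrant determines the image, and recovered it with $\cO(N\log N)$
additions and subtractions.

The full transform has about $6N$ entries, so it has many left inverses, and
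one might hope that the redundancy permits a faster one. We will show that it
does not: every exact inverse made of additions, subtractions and fixed
rational scalings has $\Omega(N\log N)$ steps.

The usual tool for such bounds is Morgenstern's observation that a short
computation with bounded constants has no large minor \cite{morgenstern}. It
does not appear to suffice here. Numerically, the smallest singular value of
the full ADRT grows with $N$ \cite{oblique}, and in that case the
pseudo-inverse has no minor larger than one. We therefore measure the
arithmetic height of an inverse, which also bounds its nonzero minors from
below. We combine this with estimates for the singular subspaces of the ADRT.

The closest earlier bound is due to Khanipov \cite{khanipov}, who proved that
the forward transform needs $\Omega(N\log N)$ additions when subtraction is
forbidden. That model contains no inverse. Other inverses were given in
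\cite{press,oblique}, and the range of one quadrant was described in
\cite{range}. The closed form of the lines, their Fourier symbol and a
recursion for its Gram matrix, all used below, appear in \cite{oblique}. The
idea behind Lemma~\ref{lem:arc}, that integrality and Szeg\H{o}'s theorem
restrict spectral gaps, is known for integer-valued stationary processes
\cite{BSW}. We know of no earlier superlinear lower bound for inverting the
ADRT, even from one quadrant.

\section{Main Result}

A \emph{rational linear circuit} is a sequence of steps
$x=(a_1x_1+a_2x_2)/a_3$, where $x_1,x_2$ are inputs or earlier results and the
$a_i$ are integers with $a_3\ne0$. A step costs $1+\log\max_i|a_i|$, where
$\log$ has base two. Thus an addition or a subtraction costs one.

\begin{theorem}\label{thm}
There is a constant $\kappa>0$ such that, for all large $N=4^n$, every rational
linear circuit that recovers all real $2^n\times2^n$ images exactly from their
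full ADRT has cost at least $\kappa N\log N$.
\end{theorem}

An inverse writes the identity as a sum of two matrices, one computed from the
near-horizontal lines and one from the near-vertical lines. We will show that
if the inverse is cheap, then the first matrix has almost no large singular
values. This forces it to have small rank, and the near-vertical lines alone
cannot give a cheap inverse. Throughout, $L=2^n$.

\begin{definition}[Digital lines and the ADRT]
For $s\in\ZZ$ and $j=\sum_{k<p}j_k2^k$ with $j_k\in\{0,1\}$, let
\[
 d_p(s,j):=\sum_{k<p}j_k\lfloor 2^{k-p}s+\tfrac12\rfloor .
\]
Equivalently, $d_0=0$, and for $0\le j<2^{p-1}$,
\begin{equation}\label{eq:rec}
 d_p(s,j)=d_{p-1}(\lfloor s/2\rfloor,j),\qquad
 d_p(s,j+2^{p-1})=d_p(s,j)+\lceil s/2\rceil .
\end{equation}
The \emph{full ADRT} of an image $f$ supported in $[0,L)^2$ consists of the sums
\[
 \sum_{j}f(h+d_n(s,j),j),\qquad \sum_{i}f(i,h+d_n(s,i)),
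 \qquad -L\le s<L,\quad -L<h<2L .
\]
Each family has two quadrants, $s\ge0$ and $s<0$.
\end{definition}

\begin{definition}[Symbol]
For $z=e^{\mathrm{i}\theta}$, let
$R_p=R_p(\theta):=(z^{d_p(s,j)})_{0\le s,j<2^p}$ and $G_p:=2^{-p}R_p^*R_p$.
\end{definition}

We write $\tau$ for the normalized trace, $\sigma_1\ge\sigma_2\ge\cdots$ for
singular values, and $|J|$ for the normalized measure of a subset of the
circle. We use Horn's inequality
$\prod_{i\le k}\sigma_i(XY)\le\prod_{i\le k}\sigma_i(X)\sigma_i(Y)$ and the
inequalities
\begin{equation}\label{eq:fan}
 \sigma_{i+j-1}(X+Y)\le\sigma_i(X)+\sigma_j(Y),\qquad
 \sigma_{i+j-1}(XY)\le\sigma_i(X)\sigma_j(Y);
\end{equation}
see \cite[\S3.3]{HJ}.

\begin{lemma}[Properties]\label{lem:prop}~
\begin{enumerate}[label=(\roman*)]
\item $d_p(-1-s,j)=-d_p(s,j)$. For $0\le s<2^p$, the sequence $d_p(s,\cdot)$
goes from $0$ to $s$ in steps of $0$ or $1$.
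\item For $u\in\ZZ$, $0\le s,\ell<2^p$ and $0\le j<2^q$,
\[
 d_{p+q}(2^pu+s,\,j+2^q\ell)=d_q(u,j)+u\ell+d_p(s,\ell).
\]
Hence the slopes $2^pu+s$ with a given $u$ have the symbol
$v_u\otimes R_pM^u$, where $v_u$ is the row $(z^{d_q(u,j)})_j$ and
$M=\diag(z^\ell)$. In particular $R_{p+q}=(I\otimes R_p)U(R_q\otimes I)$ with
$U$ unitary.
\item For each $\eta>0$ there is $\theta_0>0$ such that, for large $n$ and
$|\theta|\le\theta_0$, at most $\eta L$ singular values of $R_n$ exceed
$L^{-2}$.
\item If $|\theta-\pi|\le\delta\le1$ and $c>0$, then at most
$(\delta^2+1/n)L/(2c)$ singular values of $R_n$ are below $L^{1/2-c}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (i) and (ii) follow from the definition. For (iii), fix $q\ge1$ with
$2^{1-q}\le\eta$. Since $R_q(0)$ has rank one,
$\sigma_1(R_q)\sigma_2(R_q)\le64^{-q}$ for small $\theta$. By (ii), $R_n$ is a
product of $\lfloor n/q\rfloor$ matrices with the singular values of
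$R_q\otimes I$ and one matrix of norm at most $2^q$. Horn's inequality with
$k=2^{1-q}L$ gives $\sigma_k(R_n)\le16^qL^{-3}$.

For (iv), part (ii) and $|\det R_1|=2|\sin(\theta/2)|$ give
$\tau(\log G_n)=n\log|\sin(\theta/2)|\ge-\delta^2n$. Also
$\tau(\log^+G_n)\le\tau(G_n)=1$. This bounds the proportion of eigenvalues of
$G_n$ below $2^{-2cn}$.
\end{proof}

Thus almost all singular values are close to $L^{1/2}$ when $\theta$ is near
$\pi$. The next two lemmas show that few of them are that large at a typical
frequency. For $\lambda\ge0$ put
\[
 \Psi_p=\Psi_p(\lambda,\theta):=\tau\log(I+2^\lambda G_p),\qquad
 F:=2^\lambda G_p(I+2^\lambda G_p)^{-1},
\]
and let $F_u:=M^{-u}FM^u$ and $\omega(r):=\tau(F_0F_r)\ge0$. The function
$\omega$ measures the overlap between the dominant subspaces of different
ranges of slopes. Let
\[
 \Phi_i(x):=\prod_{k=0}^{i-1}\cos^2(2^{k-1}x)
 =\frac{\sin^2(2^{i-1}x)}{4^i\sin^2(x/2)},
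\]
which has mean $2^{-i}$, and define $b$ on the positive integers by
\[
 b(2^ir):=\frac{|\cos(\theta/2)|\,\Phi_i(r\theta)^{1/2}}{2r}
 \qquad(r\text{ odd}).
\]
Then $b(r)\ge|\cos(\theta/2)\sin(r\theta/2)|/(2r)$ for every $r\ge1$.

\begin{lemma}\label{lem:loss}
For $q\ge1$,
\[
 \Psi_p-\Psi_{p+q}\ \ge\ \frac1{8q^2}\sum_{r=1}^{2^{q-1}}b(r)^2\omega(r).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:prop}(ii), $2^\lambda G_{p+q}=Y^*Y$, where $Y$ has the block
rows $2^{-q/2}v_u\otimes(2^\lambda M^{-u}G_pM^u)^{1/2}$, $0\le u<2^q$. Dividing
$I+YY^*$ on both sides by the square root of its block diagonal gives
\[
 \Psi_p-\Psi_{p+q}=-\tau\log(I+W).
\]
Here $W$ has zero diagonal blocks, and its other blocks are
$\Gamma_{uu'}F_u^{1/2}F_{u'}^{1/2}$ with $\Gamma_{uu'}=2^{-q}v_uv_{u'}^*$.

We first estimate $\Gamma$. The number $\lfloor2^{k-q}u+\frac12\rfloor$ counts
the odd multiples of $2^{q-k-1}$ in $[1,u]$. Hence
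\[
 |\Gamma_{u,u+r}|=\prod_{k\ge0}|\cos(m_k\theta/2)|,
\]
where $m_k$ counts the odd multiples of $2^k$ in $(u,u+r]$. The product makes
sense for all $u\ge0$. It has period $2^s$ in $u$ whenever $r\le2^s$, because
the interval then contains at most one multiple of $2^s$. Let $g(r)$ be its
mean. Then $g(1)=|\cos(\theta/2)|$. For $r\ge2$, put $a=\lfloor r/2\rfloor$ and
$a'=\lceil r/2\rceil$. Separating the odd integers of the interval and halving
the even ones gives
\[
 2g(r)=|\cos(a'\theta/2)|\,g(a)+|\cos(a\theta/2)|\,g(a').
\]
We have $|\sin x\cos y|+|\cos x\sin y|\ge|\sin(x\pm y)|$. The plus sign and
induction on $s$ yield
\[
 |\sin(\theta/2)|\,g(r)\ge2^{-s}|\cos(\theta/2)\sin(r\theta/2)|
 \qquad(1\le r\le2^s).
\]
For odd $r$, using the minus sign in the last step yields
$g(r)\ge|\cos(\theta/2)|/(2r)$; the case $\theta=0$ follows by continuity.
Finally $g(2^ir)=\Phi_i(r\theta)^{1/2}g(r)$. So $g\ge b$.

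Put $x_r=b(r)/(4q^2)$ for $1\le r\le2^{q-1}$, and $x_r=0$ for larger $r$. Let
$X$ be the Hermitian matrix obtained from $W$ by changing the modulus of
$\Gamma_{uu'}$ to $x_{|u-u'|}$ and keeping its argument. Since
$\sum_{r\le2^{q-1}}b(r)\le q^2/2$, we have $\|X\|\le2\sum x_r\le1/4$. Moreover
\[
 \tau(WX)\ge\sum_r x_rg(r)\omega(r),\qquad
 \tau(X^2)\le2\sum_r x_r^2\omega(r).
\]
The eigenvalues of $(I+W)(I-X)$ are positive, so $\ln t\le t-1$ gives
$\tau\ln(I+W)+\tau\ln(I-X)\le-\tau(WX)$. Also $\tau\ln(I-X)\ge-\tau(X^2)$.
Therefore $-\tau\ln(I+W)\ge\sum x_r(g(r)-2x_r)\omega(r)$, and the claim follows.
\end{proof}

Let $\bar\Psi_p(\lambda)$ be the mean of $\Psi_p(\lambda,\theta)$ over $\theta$.

\begin{lemma}\label{lem:profile}
The limit $\psi(c)=\lim_n\bar\Psi_n(cn)/n$ exists for $c>0$. For all
sufficiently small $c$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item $\psi(c)\le c^{1.32}$.
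\item For each fixed $q\ge1$ and large $n$, there is $p\le n-q$ with
$n-p=o(n)$ and $\bar\Psi_p(cn)-\bar\Psi_{p+q}(cn)\le3qc^{1.32}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:prop}(ii) and Horn's inequality,
$\tau\log^+(2^{cp}G_p)$ is subadditive in $p$. It differs from $\Psi_p(cp,\theta)$
by at most one, so the limit exists. As a function of $\lambda$, $\Psi_p$ is
convex with derivative $\alpha:=\tau(F)\in[0,1]$, and $\Psi_p(0,\theta)\le1$.
Hence $\psi$ is convex and $\Psi_p\le1+\lambda\alpha$.

(i) Take $\lambda=cn$ and $c^{0.33}<a<1$. Put $x=c^{0.33}/a$ and
$t=\lceil4/a\rceil$. Let $k$ be least with $2^k\ge t/x$, put $\rho=2^kt$, and
let $q$ be least with $2^{q-1}\ge\rho$. Then $\rho\le50/(a^2x)$ and
$q=\cO(\log(1/c))$. By Markov's inequality, outside a set of $\theta$ of
measure at most $3x$ we have
\[
 |\cos(\theta/2)|\ge x,\qquad \sum_{0<|r|<t}\Phi_k(r\theta)\le1 .
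\]
Fix such a $\theta$, and consider a level $p$ at which $\alpha\ge a$.

We have $0\le\omega\le\alpha$, and
$\omega(r)-\alpha^2=\tau((F_0-\alpha I)(F_r-\alpha I))$ is a positive definite
function on $\ZZ$. So the functions
\[
 w_i(r):=(1-2^i|r|/\rho)_+\,\omega(2^ir)\,\Phi_i(r\theta)
\]
are nonnegative and positive definite. Let $S_i$ be the sum of $w_i$ over all
integers, and $O_i$ its sum over the odd ones. Then $S_0\ge\rho\alpha^2$ and
$2^kS_k\le2^{k+1}\alpha\le\rho\alpha^2/2$. Positive definiteness also gives
\[
 S_{i+1}=\sum_rw_i(2r)\frac{1+\cos r\theta}{2}\ \ge\ \frac{S_i-O_i}2 .
\]
It follows that $\sum_{i<k}2^iO_i\ge\rho\alpha^2/2$. By Lemma~\ref{lem:loss},
\begin{equation}\label{eq:decay}
 \Psi_p-\Psi_{p+q}\ \ge\ \frac{x^2}{64q^2\rho^2}\sum_{i<k}4^iO_i
 \ \ge\ \frac{x^2\alpha^2}{128q^2\rho}.
\end{equation}

The numbers $y_p=(\Psi_p-1)/(cn)$ are nonincreasing in $p$ by
Lemma~\ref{lem:loss}, and $y_p\le\alpha\le1$. Suppose $y_n>a$. Then
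\eqref{eq:decay} applies for all $p\le n-q$ and gives
$1/y_{p+q}\ge1/y_p+x^2/(128q^2\rho cn)$. For $n\ge2q$, summing over
$\lfloor n/q\rfloor$ steps gives $1/a>x^2/(256q^3\rho c)$. Hence
$c^{0.99}=(ax)^3<12800\,q^3c$, which is false for small $c$. So the set where
$y_n>a$ has measure at most $3c^{0.33}/a$. Integrating over $a$ shows that the
mean of $y_n$ is at most $c^{0.33}(1+\ln(1/c))\le c^{0.32}$.

(ii) Fix $0<\gamma<1/2$ and let $p_0=\lceil(1-\gamma)n\rceil$. By convexity,
\[
 \frac{\bar\Psi_{p_0}(cn)-\bar\Psi_n(cn)}n\ \longrightarrow\
 (1-\gamma)\,\psi\Big(\frac c{1-\gamma}\Big)-\psi(c)\ \le\ \gamma\psi(2c).
\]
So some $p\in[p_0,n-q]$ has
$\bar\Psi_p(cn)-\bar\Psi_{p+q}(cn)\le q\psi(2c)+o(1)$. Apply (i), and let
$\gamma$ tend to zero sufficiently slowly.
\end{proof}

We now turn to the arithmetic part. \emph{Assume that Theorem~\ref{thm} is
false.} Then there are inverting circuits of cost $o(nN)$ for infinitely many
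$n$, and all limits below are taken along these $n$.

It is convenient to work on a large torus. Choose a power of two $P\ge L$ such
that, for all $p\le n$ and $0\le\lambda\le n$, the average of
$\Psi_p(\lambda,\theta)$ over the \emph{frequencies} $\theta\in2\pi\ZZ/P$ is
within $1/n$ of $\bar\Psi_p(\lambda)$. Put $D=P^2$.

\begin{definition}[ADRT of sections]
For $f$ on $(\ZZ/P\ZZ)^2$ and $p\le n$, let
\[
 (\cH_pf)(h,t,s):=\sum_{j<2^p}f(h+d_p(s,j),\,2^pt+j),
\]
where $h\in\ZZ/P\ZZ$, $0\le t<P/2^p$ and $-2^p\le s<2^p$. Define $\cV_p$ by
exchanging the axes. These are $2D\times D$ matrices, and we put $\cH=\cH_n$
and $\cV=\cV_n$.
\end{definition}

Let $\Pi_J$ be the orthogonal projection onto the frequencies in $J$ of the
first variable, for images or for data. Let $\Pi'_J$ be the corresponding
projection in the second variable of an image. At frequency $\theta$, the half
$\cH^+$ of $\cH$ with $s\ge0$ is a direct sum of copies of $R_n(\theta)$. Up to
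the order of rows, the other half is a direct sum of copies of $R_n(-\theta)$.

The \emph{height} $\hgt(U)\ge0$ of a subspace $U\subset\QQ^k$ is the logarithm
of the Euclidean length of its primitive integer vector of Pl\"ucker
coordinates. We use the facts \cite[Ch.~I]{schmidt}, \cite{SV}
\begin{equation}\label{eq:height}
 \hgt(U^\perp)=\hgt(U),\qquad \hgt(U+U')+\hgt(U\cap U')\le\hgt(U)+\hgt(U').
\end{equation}
The height of a rational matrix $T$ is that of its graph. The Pl\"ucker
coordinates of the graph are, up to sign, the minors of $T$, including the
empty minor $1$. If $\den(T)$ is their least common denominator, then
\begin{equation}\label{eq:ht}
 \hgt(T)=\log\den(T)+\tfrac12\sum_i\log(1+\sigma_i(T)^2).
\end{equation}

\begin{definition}[Tame matrices]
From now on, matrices depend on $n$ and have $\cO(D)$ rows and columns. A
rational matrix or subspace is \emph{tame} if its height is $o(nD)$. We write
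$X\approx Y$ if $\rank(X-Y)=o(D)$, and $X\preceq Y$ if $X\approx TY$ for a tame
$T$. We write $(X;Y)$ for $X$ stacked above $Y$, and $\nu(X,\gamma)$ for the
number of singular values of $X$ exceeding $L^\gamma$.
\end{definition}

By \eqref{eq:ht}, a tame $T$ has $\nu(T,\gamma)=o(D)$ for each $\gamma>0$, and
its nonzero minors have modulus at least $2^{-o(nD)}$. For fixed
$\gamma'>\gamma$ and large $n$, \eqref{eq:fan} gives two rules that we use
without comment. First, $\nu(X+Y,\gamma')\le\nu(X,\gamma)+\nu(Y,\gamma)$, and
likewise for stacks. Second, if $X\preceq Y$ then
$\nu(XE,\gamma')\le\nu(YE,\gamma)+o(D)$ for any $E$.

\begin{lemma}\label{lem:tame}~
\begin{enumerate}[label=(\roman*)]
\item A circuit of cost $o(nD)$ computes a tame matrix. Sums, products,
transposes, inverses, submatrices and block matrices formed from boundedly many
tame matrices are tame.
\item Kernels and row spaces of tame matrices are tame. Every tame subspace is
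the row space of a tame matrix.
\item For tame $X,T$ there is a tame $C$ with
$\rank(X-CT)=\rank(T;X)-\rank T$.
\item If $n-p=o(n)$, then $\cH=T\cH_p$ with $T$ tame, and $\cH_p\preceq\cH$.
\item There are tame $B,B'$ with $I\approx B\cH+B'\cV$.
\end{enumerate}
\end{lemma}

\begin{proof}
Coordinate subspaces have height zero, and the projection of $U$ along a
coordinate subspace $U'$ is $(U+U')\cap U'^\perp$. So by \eqref{eq:height},
tameness is preserved by sums, intersections, orthogonal complements, Cartesian
products and coordinate projections.

Each step of a circuit defines a hyperplane of height at most twice its cost.
After adding steps that copy the outputs, the graph of the circuit is a
projection of the intersection of these hyperplanes. The other graphs in (i),
as well as kernels and row spaces, are obtained by the operations just listed.
A subspace is the graph of a matrix over a suitable set of coordinates. This
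proves (i) and (ii).

For (iii), invert a maximal nonsingular submatrix of $T$ and pad it with zeros,
obtaining a tame $T^-$ with $TT^-T=T$. Then $I-T^-T$ is a projection onto
$\ker T$, and we take $C=XT^-$.

For (iv), each level of \eqref{eq:rec} takes $2D$ additions, so $\cH=T\cH_p$
with $T$ square and tame. At frequency $\theta$, each level consists of blocks
$\left(\begin{smallmatrix}1&z^s\\1&z^{s+1}\end{smallmatrix}\right)$, which are
invertible unless $z=1$. Thus $\dim\ker T\le2P$, and (iii) applies with $X=I$.

For (v), tile the torus with $L\times L$ squares and take
$p=n-\lfloor\sqrt n\rfloor$. The ADRT of one square is obtained by
$\cO(N\sqrt n)$ additions from its sums along the lines of length $2^p$. The
sums along lines that meet the square are entries of $\cH_pf$ or $\cV_pf$,
except for the $\cO(2^pL)=o(N)$ lines that cross its boundary. Replace those
sums by zero, and run the inverting circuit on every square. This gives
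$I\preceq(\cH_p;\cV_p)$, and (iv) completes the proof.
\end{proof}

The next lemma says that a tame matrix keeps its share of rank on every arc of
frequencies. This is where the denominators matter.

\begin{lemma}\label{lem:arc}
Let $T$ be tame, with columns indexed by $(\ZZ/P\ZZ)\times\mathcal S$ for some
set $\mathcal S$. For each fixed arc $J$ and each $\gamma>0$,
\[
 \nu(T\Pi_J,-\gamma)\ge|J|\rank T-o(D).
\]
\end{lemma}

\begin{proof}
Fix $\eta>0$. Choose a real trigonometric polynomial of mean zero that is at
most $1_J-|J|+\eta$. It is the real part of a polynomial $w(z)$ with $w(0)=0$.
A long Taylor section $\phi$ of $e^w$ then satisfies $\phi(0)=1$ and
$\ln|\phi|\le1_J-|J|+2\eta$ on the circle.

Let $k=\lfloor\gamma\ln L\rfloor$, and let $Z$ be the shift
$(Zf)(h,\cdot)=f(h+1,\cdot)$. Replace by zero the columns of $T$ with
$P-k\deg\phi\le h<P$. There are $\cO(nP)=o(D)$ of them, so it suffices to treat
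the new matrix. Let $r$ be its rank.

Order the columns by $h$. Each column of $T\phi(Z)^k$ is now the same column of
$T$ plus a combination of earlier ones. So a nonzero $r\times r$ minor on the
lexicographically first column basis of $T$ is unchanged, and
\[
 \prod_{i\le r}\sigma_i(T\phi(Z)^k)\ge e^{-o(nD)} .
\]
On the other hand, $T\phi(Z)^k=e^{k(2\eta-|J|)}YE$, where $\|E\|\le1$ and
$Y=e^kT\Pi_J+T(I-\Pi_J)$. Put $\nu=\nu(T\Pi_J,-\gamma)$. Then
$\sigma_i(Y)\le e^k\sigma_i(T)$, and $\sigma_{\nu+i}(Y)\le1+\sigma_i(T)$ by
\eqref{eq:fan}. Hence $\prod_{i\le r}\sigma_i(Y)\le e^{k\nu+o(nD)}$. Comparing
the two bounds gives $\nu\ge(|J|-2\eta)r-o(D)$, and $\eta$ is arbitrary.
\end{proof}

\begin{lemma}\label{lem:axis}
If $T$ is tame and $T\preceq\cH$ or $T\preceq\cV$, then $T\approx0$.
\end{lemma}

\begin{proof}
By symmetry assume $T\preceq\cH$. Given $\eta>0$, take a short arc $J$ about
$0$. Lemmas~\ref{lem:arc} and~\ref{lem:prop}(iii) give
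\[
 |J|\rank T-o(D)\le\nu(T\Pi_J,-\tfrac12)\le\nu(\cH\Pi_J,-1)+o(D)
 \le2\eta|J|D+o(D).\qedhere
\]
\end{proof}

This already excludes a cheap inverse that uses one family of lines. With both
families, large contributions of one could cancel those of the other. The key
lemma rules this out near the frequency $\pi$. The reason is that horizontal
translations preserve $\cV$, while they send the dominant subspace of $\cH$ to
nearly independent copies of itself.

\begin{lemma}\label{lem:key}
Let $0<\varepsilon<1$, let $c>0$ be small enough in terms of $\varepsilon$, and
let $J$ be the arc centered at $\pi$ with $|J|=c^{0.51}$. Suppose that a
$D\times D$ matrix $A$ satisfies $A\preceq\cV$ and $A\preceq(I;\cH)$. Then there
is a tame $Q$ with $\rank Q\ge(1-\varepsilon)D$ such that, for large $n$,
\[
 \nu(QA\Pi'_J,\tfrac12-4c)\le\varepsilon|J|D .
\]
\end{lemma}

\begin{proof}
Let $k_0$ be least with $2^{2-k_0}\le\varepsilon$. Choose $K=2^k$ in
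$[c^{-1/5},2c^{-1/5})$, and put $q=k+k_0$ and $\lambda=12cn$. Take $p$ from
Lemma~\ref{lem:profile}(ii), applied with $12c$ and $q+2$. Constants written
$C_\varepsilon$ depend only on $\varepsilon$, while those in $\cO(\cdot)$ may
also depend on $c$.

Let $\Theta$ be the compact set of $\theta$ with
\[
 |\cos(\theta/2)|\ge\varepsilon/4,\qquad
 |\sin(r\theta/2)|\ge2^{-q-3}\varepsilon\quad(1\le r\le2^{q+1}).
\]
It is a finite union of arcs, it omits $0$, and $|\Theta|\ge1-\varepsilon/2$.
On $\Theta$ we have $b(r)^{-2}\le C_\varepsilon K^4$ for these $r$. Put
$\Delta(\theta)=64P\sum_{r=1}^{2^{q+1}}\omega(r)$. Summing
Lemma~\ref{lem:loss} over the frequencies in $\Theta$ gives, for large $n$,
\begin{equation}\label{eq:defect}
 \sum_{\theta\in\Theta}\Delta(\theta)\le C_\varepsilon q^3K^4c^{1.32}D .
\end{equation}

\emph{Step 1: the choice of $Q$.}
Write $A\approx T_0+T\cH_{p+q}$ with $T_0,T$ tame. Group the rows of
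$\cH_{p+q}$ by $u=\lfloor s/2^p\rfloor\in[-2^q,2^q)$, and discard those with
$u\equiv0$ or $-1\pmod{2^{k_0}}$. At most $\varepsilon D$ rows are discarded.
Let $\cH^\circ$ consist of the others, and let the rows of a tame $Q$ span the
left kernel of the discarded columns of $T$. Then
\[
 QA\approx QT_0+T'\cH^\circ
\]
with $T'$ tame. From now on $u,u'$ range over the retained values.

\emph{Step 2: translates of $v_u$ are independent.}
Let $\theta\in\Theta$. We claim that the $K$ vectors
$(v_u(j+l))_{0\le j\le2^q-K}$, $0\le l<K$, are linearly independent. Write
$u=2^{k_0}u_1+u_0$ with $0<u_0<2^{k_0}-1$. By Lemma~\ref{lem:prop}(ii),
\[
 v_u(j+K\ell)=v'(j)v''(\ell)\qquad(0\le j<K,\ 0\le\ell<2^{k_0}),
\]
where $|v'(j)|=1$ and $v''(\ell)=z^{u_1\ell+d_{k_0}(u_0,\ell)}$. By
Lemma~\ref{lem:prop}(i), the ratio $v''(\ell+1)/v''(\ell)$ takes both of the
distinct values $z^{u_1}$ and $z^{u_1+1}$. A linear relation with coefficients
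$x_l$ would give
\[
 v''(\ell)\sum_{l<K-j}x_lv'(j+l)+v''(\ell+1)\sum_{l\ge K-j}x_lv'(j+l-K)=0
\]
for $0\le j<K$ and $0\le\ell\le2^{k_0}-2$. So the first sum vanishes for each
$j$. Taking $j=K-1,K-2,\dots$ shows that every $x_l$ is zero.

Thus there are vectors $\phi_{u,l}\in\CC^{2^q}$, supported in $[0,2^q-K]$, with
\begin{equation}\label{eq:dual}
 \sum_jv_u(j+l')\phi_{u,l}(j)=\delta_{ll'}\qquad(0\le l,l'<K).
\end{equation}
By compactness of $\Theta$, their norms can be taken to be $\cO(1)$.

\emph{Step 3: the dominant subspaces are nearly independent.}
At frequency $\theta\in\Theta$, an image is a vector in
$\CC^{2^q}\otimes\CC^{P/2^q}$, where $(j,\ell)$ stands for column $j+2^q\ell$.
The rows with a given $u$ act as $v_u\otimes\cR_u$, where $\cR_u$ is a direct
sum of copies of $R_pM^u$. Let $E_u$ be the spectral projection of
$\cR_u^*\cR_u$ for $[2^{p-\lambda},\infty)$. Then
\begin{equation}\label{eq:tail}
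 \|\cR_u(I-E_u)\|\le L^{1/2-6c}.
\end{equation}
On each block $E_u\le2F_u$, so
$\tr(E_uE_{u'})\le4\cdot2^{-q}P\,\omega(u-u')$.

Consider the map $\mathbf E\colon x\mapsto(E_ux)_u$ into the direct sum of the
ranges of the $E_u$. The squared Frobenius norm of $\mathbf E\mathbf E^*-I$ is
$\sum_{u\ne u'}\tr(E_uE_{u'})\le\Delta(\theta)/4$. Hence at most
$\Delta(\theta)$ eigenvalues of $\mathbf E\mathbf E^*$ are below $1/2$.
Inverting on the other eigenspaces gives matrices $Y_u$ of norm at most $2$
with
\begin{equation}\label{eq:indep}
 \rank\big((E_{u'}Y_u)_{u',u}-\diag(E_u)\big)\le\Delta(\theta).
\end{equation}

\emph{Step 4: one image imitates $K$ images.}
Let $S$ move an image one column to the right. Define a map from $K$-tuples of
images to images, frequency by frequency, by
\[
 \cK(f_0,\dots,f_{K-1}):=\sum_{u,l}\phi_{u,l}\otimes Y_u(v_u\otimes I)f_l
 \qquad(\theta\in\Theta),
\]
and by zero outside $\Theta$. Its norm is $\cO(1)$. Put
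$x_{u,j}=\sum_l\phi_{u,l}(j)(v_u\otimes I)f_l$. The supports of the
$\phi_{u,l}$ ensure that, for $0\le l'<K$,
\[
 (v_{u'}\otimes E_{u'})S^{l'}\cK(f_0,\dots,f_{K-1})
 =\sum_jv_{u'}(j+l')\sum_uE_{u'}Y_ux_{u,j}.
\]
Replace the inner sum by $E_{u'}x_{u',j}$. By \eqref{eq:indep}, used once for
each $j$, this changes the whole family indexed by $(u',l')$ by a map of rank
at most $2^q\Delta(\theta)$. By \eqref{eq:dual}, the right side becomes
$(v_{u'}\otimes E_{u'})f_{l'}$.

Now apply $\cR_{u'}$ and use \eqref{eq:tail}. The difference
\[
 (\cH^\circ;\cH^\circ S;\dots;\cH^\circ S^{K-1})\,\cK
 -(\cH^\circ\Pi_\Theta)^{\oplus K}
\]
is a matrix of norm $\cO(L^{1/2-6c})$ plus a matrix of rank at most
$2^q\sum_{\theta\in\Theta}\Delta(\theta)$. Let
$\widetilde A=(QA;QAS;\dots;QAS^{K-1})$. Step~1 then gives
\begin{equation}\label{eq:copies}
 K\,\nu(QA\Pi_\Theta,\tfrac12-4c)\le\nu(\widetilde A,\tfrac12-5c)
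 +2^q\sum_{\theta\in\Theta}\Delta(\theta)+o(D).
\end{equation}

\emph{Step 5: counting.}
The matrix $\cV S$ is $\cV$ with its rows permuted, so
$\widetilde A\preceq\cV$. Each singular value of $R_n$ above $L^{1/2-6c}$
contributes at least $12cn/L$ to $\Psi_n(24cn,\theta)$. Therefore
\[
 \nu(\widetilde A,\tfrac12-5c)\le2D\,\frac{\psi(24c)}{12c}+o(D).
\]
By Lemma~\ref{lem:profile}(i), \eqref{eq:defect} and \eqref{eq:copies}, for
large $n$,
\[
 \nu(QA\Pi_\Theta,\tfrac12-4c)
 \le C_\varepsilon\big(c^{0.32}/K+q^3K^4c^{1.32}\big)D
 \le C_\varepsilon q^3c^{0.52}D .
\]
Since $q\le C_\varepsilon\log(1/c)$, this is at most $\varepsilon|J|D/4$ for
small $c$. Finally, $QA\Pi'_J$ and $QA\Pi_\Theta\Pi'_J$ differ by a matrix of
rank at most $\rank((I-\Pi_\Theta)\Pi'_J)\le\varepsilon|J|D/2+o(D)$.
\end{proof}

We can now reach a contradiction.

\begin{proof}[Proof of Theorem~\ref{thm}]
Take $B,B'$ from Lemma~\ref{lem:tame}(v) and put $A=B\cH$. Then $A\preceq\cH$
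and $A\preceq(I;\cV)$. If the rows of a tame matrix $T$ span the left kernel of
$B$, then $T\approx TB'\cV$, so $T\approx0$ by Lemma~\ref{lem:axis}. Hence
\begin{equation}\label{eq:rankB}
 \rank B=D-o(D).
\end{equation}

Fix $m=2^w$ with $w\ge1$. Given $m$ images, add up the columns of each in
consecutive groups of $m$, and place the $m$ narrow images side by side. Call
this map $\Sigma$. It has norm $\sqrt m$ and commutes with $\Pi_J$. By
Lemma~\ref{lem:prop}(i) and (ii) with $u\in\{-1,0\}$,
\[
 d_n(s,j+m\ell)=d_{n-w}(s,\ell)\qquad(-L/m\le s<L/m,\ 0\le j<m).
\]
So every row of $\cH_{n-w}\Sigma$ is a row of $\cH^{\oplus m}$. By
Lemma~\ref{lem:tame}(iv), $A\Sigma=C\cH^{\oplus m}$ with $C$ tame. We claim that
\begin{equation}\label{eq:claim}
 \rank(B^{\oplus m};C)\le mD+o(D).
\end{equation}

Suppose instead that this rank is at least $(m+\beta)D$ along a subsequence,
with $0<\beta\le1$. Fix $0<\varepsilon<\beta/(3m+2)$. Apply Lemma~\ref{lem:key}
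to $A$ with the axes exchanged, taking $c$ so small that also
$\pi^2c^{0.02}\le\varepsilon$. This gives $J$ and $Q$ with
\[
 \nu(QA\Pi_J,\tfrac12-4c)\le\varepsilon|J|D .
\]
The row space of $((QB)^{\oplus m};QC)$ has dimension at least
$(m+\beta-(m+1)\varepsilon)D$. Its vectors that vanish on the $mD$ coordinates
with $s<0$ form a tame subspace. Let this subspace be the row space of a tame
$X$, written in the coordinates with $s\ge0$. Then, using
Lemma~\ref{lem:tame}(iii),
\[
 \rank X\ge(\beta-(m+1)\varepsilon)D,\qquad
 X(\cH^+)^{\oplus m}\preceq((QA)^{\oplus m};QA\Sigma).
\]
Consequently
$\nu(X(\cH^+)^{\oplus m}\Pi_J,\frac12-3c)\le(m+1)\varepsilon|J|D+o(D)$.

By Lemma~\ref{lem:prop}(iv) with $\delta=\pi|J|$, there is a matrix $Y$ with
$\|Y\|\le L^{c-1/2}$ such that $(\cH^+)^{\oplus m}\Pi_JY-\Pi_J$ has rank at most
$m\varepsilon|J|D+o(D)$. Hence
\[
 \nu(X\Pi_J,-2c)\le(2m+1)\varepsilon|J|D+o(D).
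\]
Lemma~\ref{lem:arc} now gives $\beta\le(3m+2)\varepsilon$, contrary to the
choice of $\varepsilon$. This proves \eqref{eq:claim}.

By \eqref{eq:rankB}, \eqref{eq:claim} and Lemma~\ref{lem:tame}(iii), we have
$C\preceq B^{\oplus m}$. Therefore
\[
 A\Sigma\preceq A^{\oplus m}\preceq(I;\cV)^{\oplus m}.
\]
Let $J_m=[-\pi/m,\pi/m)$. For a frequency $\xi\in J_m$, adding columns in groups
of $m$ turns $e^{\mathrm{i}\xi j}$ into $e^{\mathrm{i}m\xi\ell}$ times a factor
of modulus at least $2m/\pi$. Every frequency of a narrow image arises exactly
once in this way. So $\Sigma(\Pi'_{J_m})^{\oplus m}$ has a right inverse of norm
$\cO(1)$. Given $\gamma,\eta>0$, take $m$ so large that
Lemma~\ref{lem:prop}(iii) applies on $J_m$. Then
\[
 \nu(A,\gamma)\le m\,\nu(\cV\Pi'_{J_m},-1)+o(D)\le2\eta D+o(D).
\]
As $A$ does not depend on $m$, we obtain $\nu(A,\gamma)=o(D)$ for every
$\gamma>0$.

Since $\cH$ is an integer matrix of norm at most $2L$, we have
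$\sigma_i(A)\le2L\sigma_i(B)$, and $\den(A)\le\den(B)$ by the Cauchy--Binet
formula. So \eqref{eq:ht} gives
\[
 \hgt(A)\le\hgt(B)+(\gamma n+1)D+(n+1)\,\nu(A,\gamma)
\]
for every $\gamma>0$. Thus $A$ is tame, and $A\approx0$ by
Lemma~\ref{lem:axis}. But then $I\approx B'\cV$, and the same lemma gives
$I\approx0$, which is absurd.
\end{proof}

\section{Conclusion}

Together with the formula of \cite{rim}, Theorem~\ref{thm} shows that exact
inversion of the ADRT by additions and subtractions has complexity
$\Theta(N\log N)$, whether one quadrant or all four are read. The extra data can
save at most a constant factor, and so can rational constants charged by their
length. We have not computed $\kappa$. The proof does not cover approximate
inversion, nonlinear operations, or arbitrary real constants at unit cost. The
last restriction may matter, since an $o(N\log N)$ algorithm with unrestricted
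constants has been announced for the discrete Fourier transform \cite{openai}.

\end{document}
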